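\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\Jr}{J_{\mathrm{rel}}}
\newcommand{\dx}{\,\mathrm{d}x}
\numberwithin{equation}{section}

\title{The proximal gradient method reaches the maximum principle in control problems with nonconvex control cost}
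\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
For control problems with nonconvex control cost, such as $L^p$ cost with $p\in[0,1)$, the known convergence results for the proximal gradient method give stationarity conditions that are much weaker than Pontryagin's maximum principle. We show that the choice of step-size alone closes this gap. With exact line search, or with an Armijo rule that backtracks on the predicted decrease, the residual in the maximum principle tends to zero. For linear-quadratic elliptic problems with $L^p$ cost, the objective values approach the global infimum at the rate $O(1/k)$ from every starting point, and the iterates converge strongly if and only if the problem has a solution. Under the usual structural assumption on the adjoint state, the convergence is linear. Within a natural class of sparsity promoting costs, we determine exactly when a suitable step-size rule exists. For the remaining costs, an arbitrarily small change of the inner product restores the maximum principle.

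\section{Introduction}
Let $\Omega\subset\R^n$ be a measurable set with $0<|\Omega|<\infty$. This paper concerns the problem
\begin{equation}\label{P}\tag{P}
\min_{u\in L^2(\Omega)} J(u):=f(u)+j(u),\qquad j(u):=\int_\Omega g(u(x))\dx,
\end{equation}
where $f$ is the smooth reduced objective of a control problem and $g$ is nonconvex. The model case is
\begin{equation}\label{gp}
g_p(u):=\begin{cases}\frac\alpha2u^2+\beta|u|^p&\text{if }|u|\le b,\\ +\infty&\text{otherwise,}\end{cases}
\qquad \alpha\ge0,\quad \beta,b>0,\quad p\in[0,1),
\end{equation}
with $|0|^0:=0$. Discrete-valued controls are a second example. The proximal gradient method chooses $L_k\ge0$ and $u_{k+1}\in T_{L_k}(u_k)$, where
\begin{equation}\label{TL}
T_L(u):=\argmin_{v\in L^2(\Omega)}\Big((\nabla f(u),v-u)+\frac L2\|v-u\|_2^2+j(v)\Big).
\end{equation}

A control with $u\in T_L(u)$ is called $L$-stationary \cite{BE}. The case $L=0$ is Pontryagin's maximum principle. It is the natural necessary condition for \eqref{P}, and it is sufficient for global optimality if $f$ is convex. For $L>0$ the condition can be very weak: in problems with discrete-valued controls, every admissible control is $L$-stationary once $L$ is large.

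Wachsmuth \cite{W19} proved $L$-stationarity of weak limit points for $L^0$ cost. Natemeyer and Wachsmuth \cite{NW} treated general sparsity promoting costs, including \eqref{gp}. They obtained an inclusion that is weaker than $L$-stationarity, and $L$-stationarity itself under further conditions. See \cite{KW} for spectral step-sizes and a survey. The same type of iteration appears as proximal minimization of the Hamiltonian in \cite{SS,Bo,BB}. The question left by \cite{NW} is whether the method can solve \eqref{P}, or at least reach the maximum principle.

We show that it can. The step \eqref{TL} is left unchanged, and only its selection is different. Instead of backtracking on $L$, we backtrack on the predicted decrease
\begin{equation}\label{m}
m_u(v):=-(\nabla f(u),v-u)+j(u)-j(v).
\end{equation}
The main result is Theorem \ref{thm:main}. For elliptic problems with cost \eqref{gp}, it states that
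\begin{equation}\label{intro}
J(u_k)-J(u_{k+1})\ge c\,\min\Big\{m_{u_k}(w),\ \frac{m_{u_k}(w)^2}{\|w-u_k\|_2^4}\Big\}
\end{equation}
for \emph{every} admissible $w$ with $m_{u_k}(w)>0$, however far $w$ is from $u_k$. Exact line search satisfies the same estimate.

It follows that the residuals in the maximum principle are square summable (Theorem \ref{thm:pmp}). For convex $f$, the values converge to the global infimum at the rate $O(1/k)$ (Theorem \ref{thm:convex}). Under a growth condition in $L^1(\Omega)$, the whole sequence converges linearly, also for nonconvex $f$ (Theorem \ref{thm:linear}). Mesh-independent versions of the global estimates are given in Theorem \ref{thm:mesh}.

The difficulty is that for small $L$ the step \eqref{TL} changes the control at every point of its support. If these changes are spread over $\Omega$, the step may well increase $J$. We prove that at each point the step either jumps by a fixed amount or is controlled by the gain of a short step (Theorem \ref{thm:jump}). Jumps with small total gain occupy a small set, and such changes are almost invisible to the second-order part of $f$. Hence either a short step or a long step makes progress.

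This mechanism depends on $g$. It works for $|u|^p$, but for $\ln(1+|u|)$ no monotone step-size rule can guarantee the maximum principle. Theorem \ref{thm:dich} gives the exact dividing line within a natural class of costs. For costs on the wrong side of it, a weighted norm in \eqref{TL} is enough (Theorem \ref{thm:weight}). Ordinary backtracking fails even for \eqref{gp}, see Example \ref{ex:bt}.

Other algorithms are known to reach the maximum principle. Strong variation methods \cite{MP,W24} insert the minimizer of the Hamiltonian on a small set and keep the control fixed elsewhere. The use of small sets is taken from there. If $\dom g$ has two points, our trial points are essentially those of binary trust-region steepest descent \cite{HLS,MHKLS}, and the difficulty described above does not arise. Parametrizing proximal steps by a level of the model is the idea of level methods \cite{LNN}. For convex $j$, Kunisch and Walter \cite{KuW} proved sublinear and linear rates for the conditional gradient method with a similar Armijo test, and our passage from \eqref{intro} to rates follows the same pattern. Their results apply to the convexification of \eqref{P}. We are not aware of an earlier global linear rate for \eqref{P} itself with cost \eqref{gp}.

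\paragraph{Notation.}
The norm of $L^s(\Omega)$ is $\|\cdot\|_s$, and $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)$. We write $g^*$ for the conjugate of $g$, $g^{**}$ for its convex envelope, and $g(a\pm)$ for one-sided limits. Statement numbers in \cite{NW} refer to the first arXiv version.

\section{Preliminary considerations}\label{sec2}

Throughout, $g:\R\to\R\cup\{+\infty\}$ is lower semicontinuous, $\dom g$ is compact with diameter $D>0$, and $g$ is bounded on $\dom g$. Unbounded controls are discussed in Remark \ref{rem:unb}. We set
\[
\Uad:=\{u\in L^2(\Omega):u(x)\in\dom g\text{ a.e.}\},\qquad
U:=\{u\in L^2(\Omega):u(x)\in\conv\dom g\text{ a.e.}\}.
\]
The following assumption on $f$ is in force in the whole paper.

\begin{assumption}\label{assA}
The function $f:L^2(\Omega)\to\R$ is Fr\'echet differentiable. There are $r\in[1,2)$ and $M,Z>0$ such that, with $1/r+1/r'=1$,
\[
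\|\nabla f(u)\|_\infty\le Z,\qquad \|\nabla f(u)-\nabla f(v)\|_{r'}\le M\|u-v\|_r\qquad\forall u,v\in U.
\]
If $u_i\rightharpoonup u$ in $L^2(\Omega)$ with $u_i\in U$, then $\nabla f(u_i)\to\nabla f(u)$ in $L^2(\Omega)$.
\end{assumption}

The condition $r<2$ expresses the smoothing by the state equation. A hypothesis of this kind is already used to show that the maximum principle is necessary, see \cite[Theorem 2.2]{NW}. Integration along segments shows that $f$ is bounded and weakly sequentially continuous on $U$, and that
\begin{equation}\label{taylor}
|J(u)-J(v)-m_u(v)|\le\frac M2\|v-u\|_r^2\qquad\forall u,v\in\Uad .
\end{equation}
If $f$ is convex, then in addition
\begin{equation}\label{cvx}
J(u)-J(v)\le m_u(v)\qquad\forall u,v\in\Uad .
\end{equation}

\begin{example}\label{ex:pde}
Let $\Omega$ be a bounded Lipschitz domain, $n\le3$, $y_d\in L^2(\Omega)$, and $\phi\in C^2(\R)$ with $\phi'\ge0$. Let $f(u):=\frac12\|y_u-y_d\|_2^2$, where $y_u\in H^1_0(\Omega)$ solves $-\Delta y+\phi(y)=u$. Then Assumption \ref{assA} holds with $r=1$.

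To see this, let $S_c:=(-\Delta+c)^{-1}$ for $0\le c\in L^\infty(\Omega)$. We use the following standard facts \cite[Chapter 4]{Tr}. The operators $S_c:L^2(\Omega)\to L^\infty(\Omega)$ are bounded uniformly in $c$, the states $y_u$ with $u\in U$ are uniformly bounded, and $\nabla f(u)=S_{\phi'(y_u)}(y_u-y_d)$. By duality, $S_c$ is also uniformly bounded from $L^1(\Omega)$ to $L^2(\Omega)$. We have $y_u-y_v=S_c(u-v)$ for some $c\ge0$, so $\|y_u-y_v\|_2\le C\min\{\|u-v\|_1,\|u-v\|_{H^{-1}}\}$. The claim now follows from
\[
\nabla f(u)-\nabla f(v)=S_{\phi'(y_u)}\big(y_u-y_v-(\phi'(y_u)-\phi'(y_v))\nabla f(v)\big).
\]
If $\phi=0$, then $f$ is strictly convex.
\end{example}

\subsection{Proximal steps and the maximum principle}

For $u\in\dom g$, $z\in\R$ and $L\ge0$ define
\[
e_L(u,z):=\max_{v\in\R}\Big(z(v-u)+g(u)-g(v)-\frac L2(v-u)^2\Big)\ge0,
\]
and let $P_L(u,z)$ be the set of maximizers. The map $(L,u,z)\mapsto P_L(u,z)$ has a closed graph and nonempty values in $\dom g$. Hence the smallest distance $d^-$ from $u$ to a point of $P_L(u,z)$ is lower semicontinuous in $(L,u,z)$, and the largest distance $d^+$ is upper semicontinuous. Taking $u+d^\pm$ if this point lies in $P_L(u,z)$, and $u-d^\pm$ otherwise, gives Borel selections of a nearest and a farthest point.

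Consequently, for $u\in\Uad$ and $z:=-\nabla f(u)$, we have $v\in T_L(u)$ if and only if $v(x)\in P_L(u(x),z(x))$ a.e., and
\[
E_L(u):=\max_{v\in\Uad}\Big(m_u(v)-\frac L2\|v-u\|_2^2\Big)=\int_\Omega e_L(u,z)\dx .
\]
The set $A(z):=P_0(u,z)=\argmin_v(g(v)-zv)$ does not depend on $u$, and $e_0(u,z)=g(u)-zu+g^*(z)$. A control $u$ satisfies the \emph{maximum principle} if
\begin{equation}\label{PMP}\tag{PMP}
u(x)\in A(-\nabla f(u)(x))\quad\text{for a.a. }x\in\Omega .
\end{equation}
The \emph{residual}
\[
\rho(u):=E_0(u)=\max_{v\in\Uad}m_u(v)
\]
is bounded on $\Uad$ and vanishes exactly when \eqref{PMP} holds. For convex $f$, \eqref{cvx} gives $J(u)-\inf J\le\rho(u)$. We also need the set of switching values and the relaxed functional,
\[
\Sigma:=\{z\in\R: A(z)\text{ is not a singleton}\},\qquad \Jr(u):=f(u)+\int_\Omega g^{**}(u)\dx .
\]

\begin{lemma}\label{lem:near}
Let $v_i\in\Uad$, $z_i\to z$ in $L^2(\Omega)$, and $\int_\Omega e_0(v_i,z_i)\dx\to0$. Then $\int_\Omega e_0(v_i,z)\dx\to0$ and $\dist(v_i,A(z))\to0$ in $L^2(\Omega)$.
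\end{lemma}
\begin{proof}
The function $e_0(v,\cdot)$ is Lipschitz continuous with constant $D$, which gives the first claim. Thus every subsequence has a further subsequence along which $e_0(v_i(x),z(x))\to0$ a.e. At such a point $x$, all cluster points of $(v_i(x))$ lie in $A(z(x))$ by lower semicontinuity. Dominated convergence finishes the proof.
\end{proof}

The next lemma describes what $\rho\to0$ means for limit points. Its second part is a simple case of the principle that weak convergence to extreme points is strong \cite{Vi}.

\begin{lemma}\label{lem:limit}
Let $v_i\in\Uad$ with $\rho(v_i)\to0$ and $v_i\rightharpoonup u^*$ in $L^2(\Omega)$. Set $z^*:=-\nabla f(u^*)$.
\begin{enumerate}[label=(\roman*)]
\item We have $u^*(x)\in\conv A(z^*(x))$ a.e., and $J(v_i)\to\Jr(u^*)$.
\item If $u^*(x)$ is an endpoint of $\conv A(z^*(x))$ a.e., then $v_i\to u^*$ in $L^2(\Omega)$, $u^*$ satisfies \eqref{PMP}, and $J(v_i)\to J(u^*)$. This is the case if $|\{z^*\in\Sigma\}|=0$.
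\end{enumerate}
\end{lemma}
\begin{proof}
Write $\conv A(z^*(x))=[a^-(x),a^+(x)]$. By Lemma \ref{lem:near}, the positive parts $(v_i-a^+)_+$ and $(a^--v_i)_+$ tend to zero in $L^2(\Omega)$. Hence $a^-\le u^*\le a^+$. On $\conv A(z)$ we have $g^{**}(v)=zv-g^*(z)$. Therefore
\[
j(v_i)=\int_\Omega e_0(v_i,z^*)+z^*v_i-g^*(z^*)\dx\to\int_\Omega g^{**}(u^*)\dx,
\]
which proves (i). On $B:=\{u^*=a^+\}$ we get
\[
\int_B|v_i-u^*|\dx=2\int_B(v_i-a^+)_+\dx-\int_B(v_i-u^*)\dx\to0,
\]
and similarly on $\{u^*=a^-\}$. Since $(v_i)$ is uniformly bounded and $a^\pm\in A(z^*)$, (ii) follows.
\end{proof}

\section{Jumps of proximal operators}\label{sec3}

This section deals with the scalar problem. For $L\ge0$ and $q\in\R$ let
\[
h_{L,q}(v):=g(v)+\frac L2v^2-qv,\qquad\text{so that}\qquad P_L(u,z)=\argmin h_{L,z+Lu}.
\]
From now on, $g$ is piecewise smooth in the following sense.

\begin{assumption}\label{assB}
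There are $t_0<\dots<t_N$ with $\dom g\subset[t_0,t_N]$ such that on each interval $(t_{i-1},t_i)$ either $g\equiv+\infty$, or $g$ is of class $C^2$ and $g''$ is monotone.
\end{assumption}

Discontinuities and infinite slopes at the points $t_i$ are allowed. The assumption holds for \eqref{gp}, for every $g$ with finite domain, and for the logarithmic, capped $\ell^1$, MCP and SCAD penalties on a bounded interval. Near an endpoint of a smooth piece, each of $g''$, $g'$ and $g$ is monotone. So their one-sided limits exist in $[-\infty,+\infty]$.

Let $a$ be a global minimizer of $h=h_{L,q}$. We call the right side of $a$
\begin{itemize}
\item \emph{sharp} if $\liminf_{v\searrow a}(h(v)-h(a))/|v-a|>0$,
\item \emph{flat} if $h$ is finite on some interval $(a,a+\epsilon)$, $h(a+)=h(a)$, $h'(a+)=0$, and $h''(a+)\in[0,+\infty]$.
\end{itemize}
The left side is treated in the same way. Each side is sharp or flat. Indeed, if the right side is not sharp, then $h$ is finite and continuous on some interval $[a,a+\epsilon)$, and $h'(a+)\le0$. Minimality then forces $h'(a+)=0$ and $h''(a+)\ge0$.

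\begin{definition}
A global minimizer of $h_{L,q}$ is \emph{degenerate} if it has a flat side on which the one-sided limit of $h_{L,q}''$ is zero. A parameter $L\ge0$ is \emph{critical} if $h_{L,q}$ has a degenerate global minimizer for some $q$. The set of critical parameters is denoted by $\Lambda(g)$.
\end{definition}

Only global minimizers enter this definition. For this reason the inflection points of $h_{L,q}$ play no role for \eqref{gp}, and we will see that $\Lambda(g_p)=\emptyset$.

\begin{lemma}\label{lem:finite}
Every $L\in\Lambda(g)$ equals one of the numbers $-g''(t_i\pm)$. In particular, $\Lambda(g)$ is finite.
\end{lemma}
\begin{proof}
Let $a$ be a degenerate global minimizer of $h=h_{L,q}$. If $a$ is one of the $t_i$, there is nothing to prove. Otherwise $a\in(t_{i-1},t_i)$ and $h'(a)=h''(a)=0$. Suppose $g''$ is nondecreasing on this interval. Then $h$ is concave on $(t_{i-1},a]$, so $h\le h(a)$ there. By minimality $h$ is constant there, and $L=-g''(t_{i-1}+)$. If $g''$ is nonincreasing, we argue on $[a,t_i)$.
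\end{proof}

In \cite[Theorem 3.6]{NW} it is shown that proximal points of sparsity promoting costs are zero or bounded away from zero. We need a related statement in which the distance is measured from the current point $u$, uniformly in $L$. It says that a step which does not jump is controlled by the gain of the step with any fixed parameter $\bar L$.

\begin{theorem}\label{thm:jump}
Let $K\subset[0,\infty)\setminus\Lambda(g)$ be compact, and let $Z,\bar L>0$. Then there is $\sigma\in(0,1]$ such that for all $u\in\dom g$, $|z|\le Z$, $L\in K$ and $v\in P_L(u,z)$,
\[
|v-u|\ge\sigma\qquad\text{or}\qquad\sigma|v-u|^2\le e_{\bar L}(u,z).
\]
\end{theorem}
\begin{proof}
Suppose the claim is false. Then there are $u_i\in\dom g$, $|z_i|\le Z$, $L_i\in K$ and $v_i\in P_{L_i}(u_i,z_i)$ with
\begin{equation}\label{contra}
|v_i-u_i|<\frac1i,\qquad 0\le e_{\bar L}(u_i,z_i)<\frac1i|v_i-u_i|^2 .
\end{equation}
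After passing to a subsequence, $u_i\to a$, $v_i\to a$, $z_i\to z$ and $L_i\to L\in K$. Set $h_i:=h_{L_i,z_i+L_iu_i}$ and $h:=h_{L,z+La}$. The difference $h_i-h$ is a quadratic polynomial whose coefficients tend to zero. The point $v_i$ minimizes $h_i$, so $a$ minimizes $h$. It is not degenerate because $L\notin\Lambda(g)$. Since $L_i\ge0$, the definition of $e_{\bar L}$ gives
\begin{equation}\label{elow}
e_{\bar L}(u_i,z_i)\ge h_i(u_i)-h_i(w)-\frac{\bar L}2(w-u_i)^2\qquad\forall w\in\R .
\end{equation}

For $\epsilon>0$, let $I$ be the interval formed by $a$ and the points of $[a-\epsilon,a+\epsilon]$ on flat sides of $a$. Possibly $I=\{a\}$. If $\epsilon$ is small, then $h$ is of class $C^1$ on $I$, and $h''$ has a positive lower bound on $I\setminus\{a\}$. Hence we can fix $\epsilon,\gamma>0$ such that for all large $i$:
\begin{enumerate}[label=(\alph*)]
\item $w\mapsto h_i(w)-\frac\gamma2w^2$ is convex on $I$;
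\item $h_i(w)-h_i(a)\ge\gamma|w-a|$ for all $w\in[a-\epsilon,a+\epsilon]\setminus I$.
\end{enumerate}
By (b), $v_i\in I$ for large $i$. Define $\hat u_i:=u_i$ if $u_i\in I$, and $\hat u_i:=a$ otherwise. Put $\xi_i:=|u_i-\hat u_i|$ and $\zeta_i:=|v_i-\hat u_i|$. Then (b) gives $h_i(u_i)-h_i(\hat u_i)\ge\gamma\xi_i$.

Let $s:=\min\{1/2,\gamma/(8\bar L)\}$ and $w_i:=\hat u_i+s(v_i-\hat u_i)$. By (a) and $h_i(v_i)\le h_i(\hat u_i)$,
\[
h_i(w_i)\le h_i(\hat u_i)-\frac\gamma2s(1-s)\zeta_i^2\le h_i(\hat u_i)-\frac{\gamma s}4\zeta_i^2 .
\]
We insert $w_i$ in \eqref{elow} and use $(w_i-u_i)^2\le2\xi_i^2+2s^2\zeta_i^2$. This yields
\[
e_{\bar L}(u_i,z_i)\ge\gamma\xi_i-\bar L\xi_i^2+\frac{\gamma s}8\zeta_i^2 .
\]
Since $\xi_i\to0$, the right-hand side is eventually at least $\frac{\gamma s}8(\xi_i^2+\zeta_i^2)\ge\frac{\gamma s}{16}|v_i-u_i|^2$. This contradicts \eqref{contra}.
\end{proof}

\section{Analysis of the algorithm}\label{sec4}

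We first show that proximal gradient steps realize every value of the predicted decrease between $0$ and $\rho(u)$.

\begin{lemma}\label{lem:level}
Let $u\in\Uad$ and $0<\tau\le\rho(u)$. Then there are $L\ge0$ and $v\in T_L(u)$ with $m_u(v)=\tau$.
\end{lemma}
\begin{proof}
If $\tau=\rho(u)$, take $L=0$. Let $\tau<\rho(u)$. For $L>0$, let $v_L^-$ and $v_L^+$ be elements of $T_L(u)$ that are pointwise nearest to and farthest from $u$. Then
\[
m_u(v_L^\pm)=E_L(u)+\frac L2\|v_L^\pm-u\|_2^2 .
\]
The function $L\mapsto E_L(u)$ is Lipschitz continuous on $[0,\infty)$, being a supremum of affine functions with bounded slopes. By Fatou's lemma, $m_u(v_L^-)$ is lower semicontinuous in $L$, and $m_u(v_L^+)$ is upper semicontinuous. Hence the sets
\[
\{L>0:m_u(v_L^+)\ge\tau\},\qquad\{L>0:m_u(v_L^-)\le\tau\}
\]
are closed in $(0,\infty)$, and they cover this interval. The first contains all small $L$, since $E_L(u)\to\rho(u)$. As $L\to\infty$, we have $v_L^-\to u$ pointwise a.e., so $\limsup m_u(v_L^-)\le0$ by lower semicontinuity of $g$ and Fatou's lemma. Thus the second set contains all large $L$.

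By connectedness, some $L$ belongs to both sets. Let $v_s:=v_L^+$ on $\{x_1<s\}$ and $v_s:=v_L^-$ elsewhere. Then $v_s\in T_L(u)$, and $m_u(v_s)$ is continuous in $s\in[-\infty,+\infty]$. So it takes the value $\tau$.
\end{proof}

We call $v$ a \emph{trial point of level $\tau$} at $u$ if $v\in T_L(u)$ for some $L\ge0$ and $\tau\le m_u(v)\le2\tau$.

\begin{algorithm}[Proximal gradient method with backtracking on the level]\label{alg}
Fix $\eta,\theta\in(0,1)$ and $u_0\in\Uad$. For $k=0,1,\dots$:
\begin{enumerate}
\item If $\rho(u_k)=0$, put $u_{k+1}:=u_k$.
\item Otherwise, for $\tau=\rho(u_k),\theta\rho(u_k),\theta^2\rho(u_k),\dots$ choose any trial point $v$ of level $\tau$ at $u_k$, until
\begin{equation}\label{armijo}
J(u_k)-J(v)\ge\eta\tau .
\end{equation}
Put $u_{k+1}:=v$.
\end{enumerate}
\end{algorithm}

Comparing the optimality inequalities for two parameters shows that the values of $m_u$ on $T_L(u)$ are nonincreasing in $L$. Finding a trial point is therefore a monotone scalar problem that involves only pointwise operations. It needs no solution of the state equation. The mixing of $v_L^\pm$ is needed only if the proximal map is multivalued on a set of positive measure.

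\subsection{The decrease in one step}

We use the abbreviations
\[
\bar L:=\frac{M|\Omega|^{2/r-1}}{1-\eta},\qquad E(u):=E_{\bar L}(u),\qquad \nu:=\frac2{2-r}.
\]
Steps with $L\ge\bar L$ are the short steps of the classical theory. The algorithm does not need to know $\bar L$.

\begin{lemma}\label{lem:basic}
Let $u,w\in\Uad$, $L\ge0$ and $v\in T_L(u)$.
\begin{enumerate}[label=(\roman*)]
\item If $L\ge\bar L$, then $J(u)-J(v)\ge\eta\,m_u(v)$.
\item If $m_u(v)<E(u)$, then $L\ge\bar L$.
\item Let $m_u(w)>0$ and $\ell:=m_u(w)/\|w-u\|_2^2$. If $m_u(v)\le\frac12m_u(w)$, then $L\ge\ell$ and $\|v-u\|_2^2\le2m_u(v)/\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $E_L(u)\ge0$, we have $\frac L2\|v-u\|_2^2\le m_u(v)$. For $L\ge\bar L$, H\"older's inequality then gives $\frac M2\|v-u\|_r^2\le(1-\eta)m_u(v)$, and (i) follows from \eqref{taylor}. If $L<\bar L$, then $m_u(v)\ge E_L(u)\ge E(u)$, which proves (ii). In (iii), the inequality $m_u(v)\ge E_L(u)\ge m_u(w)-\frac L2\|w-u\|_2^2$ gives $L\ge\ell$. The bound on $\|v-u\|_2$ follows from the first inequality of the proof.
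\end{proof}

The accepted levels need not form an interval. The next lemma deals with this.

\begin{lemma}\label{lem:bt}
Let $u\in\Uad$, $0<\tau^*\le\rho(u)$ and $C_0>0$. Suppose that every trial point $v\in T_L(u)$ with $L<\bar L$ and level $\tau\in(\theta\tau^*,\tau^*]$ satisfies
\begin{equation}\label{hyp}
\frac M2\|v-u\|_r^2\le C_0E(u)+\frac{1-\eta}2\tau .
\end{equation}
Then the backtracking at $u$ stops at a level of at least $c_0\tau^*$, where $c_0:=\min\{\theta,(1-\eta)\theta^2/(4C_0)\}$.
\end{lemma}
\begin{proof}
Suppose first that $C_0E(u)\le\frac{1-\eta}2\theta\tau^*$. One of the levels $\tau=\theta^i\rho(u)$ lies in $(\theta\tau^*,\tau^*]$. Every trial point of this level passes the test \eqref{armijo}. For $L\ge\bar L$ this follows from Lemma \ref{lem:basic}(i), and for $L<\bar L$ from \eqref{hyp} and \eqref{taylor}. So the backtracking stops at this level or earlier.

Otherwise $E(u)>(1-\eta)\theta\tau^*/(2C_0)$. Since $E(u)\le\rho(u)$, one of the levels lies in $[\theta E(u)/2,E(u)/2)$. Every trial point of this level satisfies $m_u(v)<E(u)$, and it passes the test by Lemma \ref{lem:basic}(ii) and (i).
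\end{proof}

We can now prove the main estimate.

\begin{theorem}\label{thm:main}
Let $\Lambda(g)=\emptyset$. Then the backtracking in Algorithm \ref{alg} always terminates. There is $c>0$, depending only on $g,|\Omega|,r,M,Z,\eta,\theta$, such that
\begin{equation}\label{main}
J(u_k)-J(u_{k+1})\ge c\,\min\Big\{m_{u_k}(w),\ \Big(\frac{m_{u_k}(w)}{\|w-u_k\|_2^2}\Big)^{\nu}\Big\}
\end{equation}
for all $k$ and all $w\in\Uad$ with $m_{u_k}(w)>0$.
\end{theorem}
\begin{proof}
Take $\sigma$ from Theorem \ref{thm:jump} with $K=[0,\bar L]$. Let $u:=u_k$, $L<\bar L$, $v\in T_L(u)$ and $d:=v-u$. Split $\Omega$ into $\Omega_1:=\{|d|<\sigma\}$ and $\Omega_2:=\{|d|\ge\sigma\}$. Theorem \ref{thm:jump} and the definition of $\Omega_2$ give
\[
\int_{\Omega_1}d^2\dx\le\frac{E(u)}\sigma,\qquad\int_{\Omega_2}|d|^r\dx\le\sigma^{r-2}\|d\|_2^2 .
\]
With H\"older's inequality on $\Omega_1$ we obtain
\begin{equation}\label{key}
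\frac M2\|d\|_r^2\le M\|d\|_{L^r(\Omega_1)}^2+M\|d\|_{L^r(\Omega_2)}^2\le C_0E(u)+C_1\|d\|_2^{4/r},
\end{equation}
where $C_0:=M|\Omega|^{2/r-1}/\sigma$ and $C_1:=M\sigma^{2-4/r}$.

Let $\ell:=m_u(w)/\|w-u\|_2^2$. Since $r<2$, there is $c_1>0$, depending only on $C_1,r,\eta$, such that
\[
C_1\Big(\frac{4\tau}\ell\Big)^{2/r}\le\frac{1-\eta}2\tau\qquad\text{whenever }0<\tau\le c_1\ell^\nu .
\]
Set $\tau^*:=\min\{m_u(w)/4,c_1\ell^\nu\}\le\rho(u)$. If $v$ is a trial point of level $\tau\le\tau^*$, then $m_u(v)\le2\tau\le m_u(w)/2$. Lemma \ref{lem:basic}(iii) gives $\|d\|_2^2\le4\tau/\ell$, so \eqref{key} implies \eqref{hyp}. By Lemma \ref{lem:bt} and \eqref{armijo}, the backtracking terminates and $J(u_k)-J(u_{k+1})\ge\eta c_0\tau^*$.
\end{proof}

\begin{remark}[Exact line search]\label{rem:exact}
Let $\Lambda(g)=\emptyset$. Suppose $u_{k+1}\in\bigcup_{L\ge0}T_L(u_k)$ achieves at least a fixed fraction of the supremum of $J(u_k)-J(v)$ over this union. The union contains the point produced by Algorithm \ref{alg}, so \eqref{main} holds for this rule as well. Sections \ref{sec:pmp} and \ref{sec:lin} use only \eqref{main}, the monotonicity of $J(u_k)$, and $m_{u_k}(u_{k+1})\ge0$. All their results therefore apply to exact line search.
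\end{remark}

\subsection{Maximum principle and global optimality}\label{sec:pmp}

In this and the next subsection, $\Lambda(g)=\emptyset$ and $(u_k)$ is generated by Algorithm \ref{alg}. The letters $c$ and $C$ denote positive constants independent of $k$.

\begin{theorem}\label{thm:pmp}
The iterates have the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\sum_{k=0}^\infty\rho(u_k)^\nu\le C\,(J(u_0)-\inf J)$.
\item Let $u^*$ be a weak limit point of $(u_k)$ and $z^*:=-\nabla f(u^*)$. Then $u^*\in\conv A(z^*)$ a.e.\ and $J(u_k)\to\Jr(u^*)$. If $|\{z^*\in\Sigma\}|=0$, then $u^*$ is a strong limit point in $L^2(\Omega)$, it satisfies \eqref{PMP}, and $J(u_k)\to J(u^*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $w\in T_0(u_k)$ in \eqref{main}. Since $\|w-u_k\|_2^2\le D^2|\Omega|$ and $\rho$ is bounded,
\begin{equation}\label{rho}
J(u_k)-J(u_{k+1})\ge c\,\rho(u_k)^\nu .
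\end{equation}
Summation gives (i). Part (ii) follows from Lemma \ref{lem:limit} and the monotonicity of $J(u_k)$.
\end{proof}

The same choice of $w$ shows that the accepted level is at least $c\rho(u_k)^\nu$. Iteration $k$ thus needs one gradient and $O(1+|\log\rho(u_k)|)$ values of $f$. Starting the algorithm at a solution of \eqref{P}, we also recover from \eqref{rho} that every solution satisfies \eqref{PMP}.

\begin{theorem}\label{thm:convex}
Let $f$ be convex.
\begin{enumerate}[label=(\roman*)]
\item $J(u_k)-\inf J\le C\,k^{-(2-r)/r}$ for all $k\ge1$.
\item If $f$ is strictly convex, then $(u_k)$ converges weakly to the unique minimizer of $\Jr$. Suppose in addition that $A(z)$ has at most two elements for every $z$. Then $(u_k)$ converges strongly in $L^2(\Omega)$ if and only if \eqref{P} has a solution, and in this case the limit is the unique solution.
\end{enumerate}
\end{theorem}
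\begin{proof}
(i) Let $\Delta_k:=J(u_k)-\inf J\le\rho(u_k)$. By \eqref{rho}, $\Delta_k-\Delta_{k+1}\ge c\Delta_k^\nu$. As long as $\Delta_{k+1}>0$, convexity of $t\mapsto t^{1-\nu}$ gives $\Delta_{k+1}^{1-\nu}\ge\Delta_k^{1-\nu}+(\nu-1)c$. The claim follows because $1/(\nu-1)=(2-r)/r$.

(ii) Let $u^*$ be a weak limit point. The inclusion $u^*\in\conv A(z^*)$ gives $z^*\in\partial g^{**}(u^*)$ a.e., so $u^*$ minimizes the strictly convex functional $\Jr$. Hence $u^*$ is unique, and $u_k\rightharpoonup u^*$. From $\Jr\le J$ and $J(u_k)\to\Jr(u^*)$ we get $\inf J=\Jr(u^*)$.

If $\bar u$ solves \eqref{P}, then $\Jr(\bar u)\le J(\bar u)=\Jr(u^*)$. This forces $\bar u=u^*$ and $g(u^*)=g^{**}(u^*)$ a.e. Thus $u^*(x)\in A(z^*(x))$ a.e. As this set has at most two elements, Lemma \ref{lem:limit}(ii) gives strong convergence. Conversely, a strong limit solves \eqref{P}, because $J$ is lower semicontinuous in $L^2(\Omega)$.
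\end{proof}

\subsection{Linear convergence of iterates}\label{sec:lin}

The growth conditions below are posed in $L^1(\Omega)$, as is usual for controls with jumps. Conditions of the type \eqref{coerc} are used for affine control problems in \cite{DJV}.

\begin{theorem}\label{thm:linear}
Let $r=1$.
\begin{enumerate}[label=(\roman*)]
\item Let $f$ be convex, and suppose there are $\bar u\in\Uad$ and $\kappa>0$ with
\begin{equation}\label{growth}
J(u)-J(\bar u)\ge\kappa\|u-\bar u\|_1^2\qquad\forall u\in\Uad .
\end{equation}
Then there is $\lambda\in(0,1)$, independent of $u_0$, such that
\[
\kappa\|u_k-\bar u\|_1^2\le J(u_k)-J(\bar u)\le\lambda^k\,(J(u_0)-J(\bar u))\qquad\forall k\ge0 .
\]
\item Let $f$ be possibly nonconvex. Let $\bar u$ be a weak limit point of $(u_k)$ with $|\{-\nabla f(\bar u)\in\Sigma\}|=0$. Suppose there are $\kappa,R>0$ with
\begin{equation}\label{coerc}
(\nabla f(u),u-\bar u)+j(u)-j(\bar u)\ge\kappa\|u-\bar u\|_1^2\qquad\forall u\in\Uad,\ \|u-\bar u\|_1\le R .
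\end{equation}
Then $\|u_k-\bar u\|_1^2+J(u_k)-J(\bar u)\le C\lambda^k$ for some $\lambda\in(0,1)$ and all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $\Delta_k:=J(u_k)-J(\bar u)$ and $m_k:=m_{u_k}(\bar u)$. Note that $m_k$ is the left-hand side of \eqref{coerc} at $u=u_k$. Suppose $m_k\ge\kappa\|u_k-\bar u\|_1^2$. Then $\|u_k-\bar u\|_2^4\le D^2\|u_k-\bar u\|_1^2\le D^2m_k/\kappa$, and \eqref{main} with $w=\bar u$ gives
\begin{equation}\label{contr}
\Delta_k-\Delta_{k+1}\ge c\,m_k .
\end{equation}

(i) By \eqref{cvx} and \eqref{growth}, $m_k\ge\Delta_k\ge\kappa\|u_k-\bar u\|_1^2$ for all $k$. So \eqref{contr} gives the claim.

(ii) By Theorem \ref{thm:pmp}, $\bar u$ is a strong limit point, it satisfies \eqref{PMP}, and $\Delta_k\searrow0$. The set $\mathcal N:=\{k:\|u_k-\bar u\|_1\le R\}$ is therefore infinite. For $k\in\mathcal N$ we have $\kappa\|u_k-\bar u\|_1^2\le m_k\le\rho(u_k)$. Hence $u_k\to\bar u$ and $z_k:=-\nabla f(u_k)\to\bar z:=-\nabla f(\bar u)$ along $\mathcal N$. Moreover,
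\[
\int_\Omega e_0(u_{k+1},z_k)\dx=\rho(u_k)-m_{u_k}(u_{k+1})\le\rho(u_k)\to0 .
\]
Since $A(\bar z)=\{\bar u\}$ a.e., Lemma \ref{lem:near} shows that $u_{k+1}\to\bar u$ along $\mathcal N$. So $k+1\in\mathcal N$ for all large $k\in\mathcal N$, and $\mathcal N$ contains all large $k$.

For these $k$, \eqref{contr} holds, and \eqref{taylor} gives $\Delta_k\le(1+\frac M{2\kappa})m_k$. Thus $\Delta_k$ decays geometrically. Finally, $\kappa\|u_k-\bar u\|_1^2\le m_k\le\Delta_k/c$ by \eqref{contr}.
\end{proof}

Growth can be derived from the structural assumption that is familiar from bang-bang control \cite{WW,DH}.

\begin{lemma}\label{lem:struct}
Let $\bar u$ satisfy \eqref{PMP}, and suppose that $\bar z:=-\nabla f(\bar u)$ satisfies
\begin{equation}\label{struct}
|\{x\in\Omega:\dist(\bar z(x),\Sigma)\le\epsilon\}|\le C_\Sigma\,\epsilon\qquad\forall\epsilon>0
\end{equation}
for some $C_\Sigma>0$. Then there is $\kappa>0$ such that $-m_{\bar u}(u)\ge\kappa\|u-\bar u\|_1^2$ for all $u\in\Uad$. In particular, \eqref{growth} holds if $f$ is convex.
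\end{lemma}
\begin{proof}
Take $\sigma$ from Theorem \ref{thm:jump} with $K=\{0\}$ and with $Z+1$ in place of $Z$. Since $e_{\bar L}\le e_0$,
\begin{equation}\label{s1}
e_0(w,z)\ge\sigma|w-a|^2\qquad\text{if }|z|\le Z+1,\ a\in A(z),\ w\in\dom g,\ |w-a|<\sigma .
\end{equation}
Let $|z|\le Z$ with $t:=\dist(z,\Sigma)>0$, and put $s:=\frac12\min\{t,\sigma^2\}$. On $[z-s,z+s]$ the map $A$ is a single-valued function $a(\cdot)$, which is continuous because its graph is closed. For nearby $z',z''$ in this interval, \eqref{s1} gives
\[
\sigma|a(z')-a(z'')|^2\le e_0(a(z'),z'')+e_0(a(z''),z')=(z'-z'')(a(z')-a(z'')).
\]
So $a(\cdot)$ is Lipschitz continuous on the interval with constant $1/\sigma$. Now let $w\in\dom g$ with $|w-a(z)|\ge\sigma$, and set $z':=z+s\sign(w-a(z))$. Then $|a(z')-a(z)|\le\sigma/2$, and
\begin{equation}\label{s2}
e_0(w,z)\ge e_0(w,z')+(z'-z)(w-a(z'))\ge\frac\sigma4\min\{t,\sigma^2\}.
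\end{equation}

Let $G:=-m_{\bar u}(u)=\int_\Omega e_0(u,\bar z)\dx$ and $B:=\{|u-\bar u|\ge\sigma\}$. By \eqref{s1}, $\|u-\bar u\|_{L^1(\Omega\setminus B)}^2\le|\Omega|G/\sigma$. By \eqref{struct}, $\dist(\bar z,\Sigma)>|B|/(2C_\Sigma)$ on at least half of $B$. Hence \eqref{s2} and $|B|\le|\Omega|$ give $G\ge c|B|^2\ge cD^{-2}\|u-\bar u\|_{L^1(B)}^2$. The last claim follows from \eqref{cvx}.
\end{proof}

For nonconvex $f$, the lemma yields \eqref{coerc} if $(\nabla f(u)-\nabla f(\bar u),u-\bar u)\ge-\kappa'\|u-\bar u\|_1^2$ near $\bar u$ for some $\kappa'<\kappa$.

\subsection{Discretized controls}

Lemma \ref{lem:level} used that Lebesgue measure has no atoms. We now show that small atoms do little harm. The additional error is of the order of one cell, as in duality gap estimates of Shapley--Folkman type \cite{AE,BLOPW}.

Let $\Omega$ be divided into finitely many cells of positive measure at most $\delta$. Let $U_\delta\subset\Uad$ consist of the controls that are constant on each cell. In this subsection, $T_L$, $E_L$ and $\rho$ are defined by optimizing over $U_\delta$. They are given by the same scalar formulas with $\nabla f(u)$ replaced by its cell averages, which are again bounded by $Z$.

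A trial point of level $\tau$ is now a point $v\in T_L(u)$ with $m_u(v)\ge\tau$ that differs in at most one cell from some $v'\in T_L(u)$ with $m_u(v')\le2\tau$. Such points exist: in the proof of Lemma \ref{lem:level}, pass from $v_L^-$ to $v_L^+$ one cell at a time. In Algorithm \ref{alg} we start from $u_0\in U_\delta$ and test only levels $\tau\ge\delta^2$. If none is accepted, we put $u_{k+1}:=u_k$.

\begin{theorem}\label{thm:mesh}
Let $\Lambda(g)=\emptyset$ and $r=1$. There are $C>0$ and $\lambda\in(0,1)$, independent of the partition, such that for all $k\ge1$:
\begin{enumerate}[label=(\roman*)]
\item $\min_{i\le k}\rho(u_i)\le C(k^{-1/2}+\delta)$.
\item If $f$ is convex, then $J(u_k)-\min_{U_\delta}J\le C(k^{-1}+\delta)$.
\item If $f$ is convex and \eqref{growth} holds, then with $\epsilon_\delta:=\min_{U_\delta}J-J(\bar u)$,
\[
J(u_k)-J(\bar u)\le\max\{\lambda^k(J(u_0)-J(\bar u)),\ 2\epsilon_\delta,\ C\delta^2\}.
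\]
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:basic} and \eqref{key} hold on $U_\delta$ with the same constants. Lemma \ref{lem:bt} remains valid if $c_0\tau^*\ge\delta^2$. In the second case of its proof, we apply Lemma \ref{lem:basic}(ii) to $v'$ and Lemma \ref{lem:basic}(i) to $v$.

Let $w\in U_\delta$ with $m_u(w)>0$, and let $\ell$ be as before. For levels $\tau\le m_u(w)/4$, Lemma \ref{lem:basic}(iii) applied to $v'$ gives $\|v-u\|_2^2\le4\tau/\ell+D^2\delta$. Hence
\[
C_1\|v-u\|_2^4\le32C_1\tau^2/\ell^2+2C_1D^4\delta^2 .
\]
So \eqref{hyp} holds with $\tau^*:=\min\{m_u(w)/4,(1-\eta)\ell^2/(128C_1)\}$, provided $\tau^*\ge C\delta^2$ for a sufficiently large $C$. This proves \eqref{main} whenever the minimum on its right-hand side is at least $C\delta^2$. In particular, \eqref{rho} holds whenever $\rho(u_k)\ge C\delta$. Since $J(u_k)$ is nonincreasing, (i) and (ii) follow as in Theorems \ref{thm:pmp} and \ref{thm:convex}.

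For (iii), let $w$ minimize $J$ on $U_\delta$, and suppose $\Delta_k:=J(u_k)-J(\bar u)>2\epsilon_\delta$. Then $m_{u_k}(w)\ge\Delta_k/2$ by \eqref{cvx}, and $\|w-u_k\|_1^2\le4\Delta_k/\kappa$ by \eqref{growth}. The minimum in \eqref{main} is thus at least $c\Delta_k$. Therefore $\Delta_{k+1}\le\lambda\Delta_k$ unless $\Delta_k\le C\delta^2$.
\end{proof}

\subsection{Costs with critical parameters}

If $\Lambda(g)$ contains a positive number, the results above can fail, see Theorem \ref{thm:dich}. The obstruction is that the same $L$ may be critical at all points of $\Omega$. It disappears if the proximal parameter varies slightly in space.

Let $\omega:\Omega\to[1,2]$ be measurable with $|\{\omega=t\}|=0$ for all $t$. An example is $\omega(x)=1+\epsilon/(1+e^{x_1})$ with any $\epsilon\in(0,1]$. In \eqref{TL} and in the definition of $E_L$, we replace $\|d\|_2^2$ by $\|d\|_\omega^2:=\int_\Omega\omega d^2\dx$. This is the proximal gradient method for an equivalent inner product. The problem and the residual $\rho$ are unchanged.

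\begin{theorem}\label{thm:weight}
Let $g$ be any cost satisfying Assumption \ref{assB}. Then Algorithm \ref{alg} with the norm $\|\cdot\|_\omega$ is well defined, and $\rho(u_k)\to0$. Consequently, Theorems \ref{thm:pmp}(ii) and \ref{thm:convex}(ii) hold, and $J(u_k)\to\inf J$ if $f$ is convex. If $\Lambda(g)\subset\{0\}$, the same is true with $\omega\equiv1$.
\end{theorem}
\begin{proof}
Now $v\in T_L(u)$ means $v(x)\in P_{L\omega(x)}(u(x),z(x))$ a.e., where $z=-\nabla f(u)$. Since $\|\cdot\|_2\le\|\cdot\|_\omega$, Lemmas \ref{lem:level}, \ref{lem:basic} and \ref{lem:bt} hold with $\|\cdot\|_\omega$ in place of $\|\cdot\|_2$, with the same proofs. Moreover, $E(u)\ge\int_\Omega e_{2\bar L}(u,z)\dx$.

Fix $\epsilon>0$, set $\ell_0:=\epsilon/(2D^2|\Omega|)$, and let $\rho(u)\ge\epsilon$. Let $v=u+d\in T_L(u)$ be a trial point of level $\tau\le\epsilon/4$ with $L<\bar L$. Lemma \ref{lem:basic}(iii) with $w\in T_0(u)$ gives $L\ge\ell_0$ and $\|d\|_2^2\le4\tau/\ell_0$.

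For $s>0$ let $B:=\{x:\dist(L\omega(x),\Lambda(g))<s\}$. The set $\Lambda(g)$ is finite by Lemma \ref{lem:finite}, and the distribution function of $\omega$ is uniformly continuous. So $|B|\to0$ as $s\to0$, uniformly in $L\ge\ell_0$. If $\Lambda(g)\subset\{0\}$, then $B$ is empty for $s\le\ell_0$, also for $\omega\equiv1$. We can therefore fix $s$, independently of $u$, $L$ and $\tau$, such that
\[
M\|d\|_{L^r(B)}^2\le M|B|^{2/r-1}\frac{4\tau}{\ell_0}\le\frac{1-\eta}4\tau .
\]
On $\Omega\setminus B$ we apply Theorem \ref{thm:jump} with $K=\{t\in[0,2\bar L]:\dist(t,\Lambda(g))\ge s\}$ and with $2\bar L$ in place of $\bar L$. As in \eqref{key}, this gives
\[
M\|d\|_{L^r(\Omega\setminus B)}^2\le C_0E(u)+C_1(4\tau/\ell_0)^{2/r},
\]
with constants that depend on $\epsilon$ but not on $u$. Hence \eqref{hyp} holds for all levels up to some $\tau^*(\epsilon)\in(0,\epsilon/4]$.

By Lemma \ref{lem:bt}, each iteration with $\rho(u_k)\ge\epsilon$ terminates and decreases $J$ by a fixed positive amount. There are only finitely many such iterations, so $\rho(u_k)\to0$. The remaining claims use only this fact and the monotonicity of $J(u_k)$.
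\end{proof}

\section{Applications}\label{sec5}

\subsection{Control problems with $L^p$ cost, $p\in[0,1)$}

We first check the condition $\Lambda(g)=\emptyset$ in a class of sparsity promoting costs.

\begin{assumption}\label{assC}
The function $g$ is even and nonnegative, $g(0)=0$, and $\dom g=[-b,b]$. It is of class $C^2$ on $(0,b]$, $g''$ is strictly increasing there, and $g''(0+)\in[-\infty,0)$.
\end{assumption}

\begin{lemma}\label{lem:C}
Let Assumption \ref{assC} hold. If $g(0+)>0$ or $g''(0+)=-\infty$, then $\Lambda(g)=\emptyset$.
\end{lemma}
\begin{proof}
Let $a$ be a degenerate global minimizer of $h=h_{L,q}$. By symmetry we may assume $a\ge0$. If $a>0$, then $h'(a)=h''(a)=0$. So $h''<0$ and $h'>0$ on $(0,a)$, which contradicts minimality. If $a=0$, degeneracy requires $g(0+)=0$ and $g''(0+)=-L$, which is excluded.
\end{proof}

\begin{lemma}\label{lem:gp}
For $g=g_p$ from \eqref{gp}, we have $\Lambda(g)=\emptyset$, every set $A(z)$ has at most two elements, and $\Sigma=\{\pm z_c\}$ with $z_c:=\min_{0<v\le b}g(v)/v$.
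\end{lemma}
\begin{proof}
For $p>0$, Lemma \ref{lem:C} gives $\Lambda(g)=\emptyset$. For $p=0$, a degenerate minimizer $a$ must be nonzero, with $\alpha+L=0$ and $q=0$. Then $h_{L,q}(a)=\beta>h_{L,q}(0)$, a contradiction.

Let $z\ge0$ and $h:=h_{0,z}$. Negative points do not minimize $h$. The origin is a minimizer if and only if $z\le z_c$, and a positive minimizer exists if and only if $z\ge z_c$. Suppose $0<a_1<a_2$ are both minimizers. Then $h'(a_1)=0$, and $h''(a_1)>0$ because $a_1$ is not degenerate. Since $h''$ is nondecreasing, $h(a_2)>h(a_1)$, which is impossible. The case $z\le0$ is symmetric.
\end{proof}

Combining this with Section \ref{sec4} gives the following result for the elliptic problems considered in \cite[Section 6]{NW}. There is no restriction on the parameters in \eqref{gp}, on $y_d$, or on the starting point.

\begin{corollary}\label{cor:lp}
Let $f$ be as in Example \ref{ex:pde} and $g=g_p$. Let $(u_k)$ be generated by Algorithm \ref{alg} or by exact line search. Then $\sum_k\rho(u_k)^2<\infty$. Every weak limit point $u^*$ with $|\{|\nabla f(u^*)|=z_c\}|=0$ is a strong limit point and satisfies \eqref{PMP}. For the linear state equation $-\Delta y=u$, the following holds in addition.
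\begin{enumerate}[label=(\roman*)]
\item $J(u_k)-\inf J\le C/k$.
\item The sequence $(u_k)$ converges strongly in $L^2(\Omega)$ if and only if \eqref{P} has a solution $\bar u$, and then $u_k\to\bar u$.
\item If this solution satisfies $\big|\{x:\big||\nabla f(\bar u)(x)|-z_c\big|\le\epsilon\}\big|\le C\epsilon$ for all $\epsilon>0$, then $J(u_k)-J(\bar u)$ and $\|u_k-\bar u\|_1$ tend to zero at a linear rate.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:unb}
Let $\alpha>0$, $b=\infty$, $u_0\in L^\infty(\Omega)$, and let $f$ be as in Example \ref{ex:pde}. The set $\{J\le J(u_0)\}$ is bounded in $L^2(\Omega)$, so $\|\nabla f\|_\infty\le Z_0$ on it for some $Z_0$. Every $v\in P_L(u,z)$ satisfies $|v|\le|Lu+z|/(L+\alpha)\le\max\{|u|,|z|/\alpha\}$. Hence the iterates and residuals coincide with those for any finite bound $b\ge\max\{\|u_0\|_\infty,Z_0/\alpha\}$, to which our results apply.
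\end{remark}

\subsection{Discrete-valued controls}

If $\dom g$ is finite, then both sides of every minimizer are sharp, so $\Lambda(g)=\emptyset$. Theorems \ref{thm:main}--\ref{thm:mesh} apply. In particular, for convex $f$ with $r=1$, the discrete-valued iterates approach the global infimum at the rate $O(1/k)$. If $g$ is the restriction of a strictly convex function, such as $\frac\alpha2u^2$ on $\mathbb Z\cap[-b,b]$ with $\alpha>0$, then $A(z)$ has at most two elements. So the equivalence in Theorem \ref{thm:convex}(ii) applies as well.

By Lemma \ref{lem:finite}, we also have $\Lambda(g)=\emptyset$ whenever $g''$ has a positive lower bound on each smooth piece. This covers quadratic costs on finite unions of points and compact intervals.

\section{Counterexamples}\label{sec6}

We finish by showing that neither the new step-size rule nor the condition on $g$ can be dropped. Both examples start at $u_0=0$ and use
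\begin{equation}\label{fex}
f(u):=\frac M2\Big(\int_\Omega u\dx\Big)^2-z\int_\Omega u\dx,\qquad M,z>0 .
\end{equation}
Up to a constant, this is a tracking functional with one observation. It is convex, it satisfies Assumption \ref{assA} with $r=1$, and $-\nabla f(0)\equiv z$. We call a sequence with $u_{k+1}\in T_{L_k}(u_k)$ \emph{monotone} if $J(u_k)$ is nonincreasing.

\begin{example}\label{ex:bt}
Let $g=g_p$ and $z>z_c$, so that $u=0$ violates \eqref{PMP}. The number
\[
L^*(z):=\max_{0<v\le b}\frac{2(zv-g(v))}{v^2}
\]
is positive and strictly increasing in $z$. If $zv>g(v)$, then $v\ge v_0:=(\beta/z)^{1/(1-p)}$. Hence $L^*(z)\le2(z-z_c)/v_0$, which tends to zero as $z\searrow z_c$.

\emph{Backtracking on $L$ fails.} Let $\mathcal L\subset[0,\infty)$ be any countable set, for instance $\{0\}\cup\{L^0\theta^i:i\in\mathbb Z\}$. Choose $z$ with $L^*(z)\notin\mathcal L$, and $M$ with $M|\Omega|v_0>2z$. For $L>L^*(z)$ we have $T_L(0)=\{0\}$. For $L<L^*(z)$, every $v\in T_L(0)$ satisfies $v\ge v_0$ a.e., so $J(v)\ge f(v)>0=J(0)$. Thus every monotone sequence with $L_k\in\mathcal L$ stays at $0$.

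\emph{The usual decrease test fails.} Algorithm 4.26 of \cite{NW} requires $J(u_k)-J(u_{k+1})\ge\eta\|u_{k+1}-u_k\|_2^2$ with a fixed $\eta>0$. Choose $z$ with $L^*(z)<2\eta$. Then $J(0)-J(v)\le\frac12L^*(z)\|v\|_2^2<\eta\|v\|_2^2$ for all $v\ne0$. So the iterates stay at $0$ for every choice of $(L_k)$.
\end{example}

\begin{theorem}\label{thm:dich}
Let $g$ satisfy Assumption \ref{assC}. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $g(0+)>0$ or $g''(0+)=-\infty$.
\item $\Lambda(g)=\emptyset$.
\item For every $f$ satisfying Assumption \ref{assA} and every $u_0\in\Uad$, there is a monotone sequence with $\rho(u_k)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:C} shows that (i) implies (ii), and Theorem \ref{thm:pmp} shows that (ii) implies (iii).

Suppose (i) fails. Then $g(0+)=0$ and $\gamma:=-g''(0+)\in(0,\infty)$. The slope $z:=g'(0+)$ is finite. It is positive because $g\ge0$ and $g''<0$ near $0$. Take $f$ from \eqref{fex} with this $z$ and with $M|\Omega|>\gamma$. Since $g(v)-zv<0$ for small $v>0$, we have $\rho(0)>0$.

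Let $L\ge0$ and $h:=h_{L,z}$. For $v\in(0,b]$ we have $h(-v)>h(v)$. On $(0,b]$ the derivative $h'$ is strictly convex with $h'(0+)=0$. So it has at most one zero there, and it can only change sign from negative to positive. Hence $h$ has a unique minimizer $v_L\in[0,b]$, and $T_L(0)$ consists of the constant function $v_L$. If $v_L>0$, then $g(v_L)-zv_L\ge-\frac\gamma2v_L^2$ gives
\[
J(v_L)-J(0)\ge\frac{|\Omega|}2(M|\Omega|-\gamma)v_L^2>0 .
\]
Every monotone sequence starting at $0$ is therefore constant, and (iii) fails.
\end{proof}

Condition (i) corresponds to the cases (B3.b) and (B3.c) of \cite{NW}, in which the proximal map promotes sparsity for all step-sizes. The cost $\ln(1+|u|)$ belongs to their remaining case (B3.a). For such costs no monotone step-size rule guarantees the maximum principle in the standard inner product, while the weighted method of Theorem \ref{thm:weight} does.

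\end{document}
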